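# Learning Horn Clauses with Random Classification Noise: A Trichotomy for Finite Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify every finite background knowledge by the cost of learning an unrestricted nonrecursive Horn clause from examples with random classification noise. Let $m$ be the arity of the target predicate. If the background knowledge has a near-unanimity polymorphism, clauses are learnable in polynomial time. If it has an edge polymorphism, we show that they are learnable in time $2^{O(m/\log m)}$, under every distribution and for clauses of any length. In all other cases $2^{\Omega(m)}$ examples are needed. We also show that without near-unanimity, clauses of linear length express linear equations modulo a prime. Near-unanimity therefore characterizes polynomial learnability from statistical queries, unconditionally. In the middle case, improving the order of the exponent $m/\log m$ for even one background knowledge would improve the Blum–Kalai–Wasserman bound for noisy linear equations over some prime field.

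## 1 Introduction

A basic question in inductive logic programming is which logic programs can be learned efficiently when the data are noisy. Gennaro [18] and Džeroski [16] gave positive answers for syntactically restricted clauses. Horváth, Sloan, and Turán [21] showed that one may restrict the *background knowledge* instead: over a forest, arbitrary nonrecursive Horn clauses are polynomially learnable with random classification noise [1]. They rewrite the clause as a conjunction of polynomially many new predicates, and learn the conjunction by Kearns's statistical query method [24]. They also point out that the standard noise-free tool, least general generalization, is not available when labels are noisy.

This raises three questions. For which background knowledge is noise-tolerant learning possible? Is the reduction to conjunctions the only way to achieve it? And can generalization be used in spite of noise when that reduction fails? We answer these questions for every fixed finite background knowledge.

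The noise-free problem was settled in a long line of work based on *polymorphisms*, the operations that preserve the background relations. Dalmau and Jeavons [14] proved learnability for near-unanimity operations and for cosets of groups. This was extended by Bulatov, Chen, and Dalmau [10], and then to all edge operations by Idziak et al. [22]. Chen and Valeriote [13] proved cryptographic hardness in the cases that remain by a theorem of Barto [4]. These results concern correctly labeled data. Recently ten Cate [12] recorded a statistical query classification for a different family, propositional formulas over a fixed set of connectives.

Noise splits the learnable case in two. The table gives the cost of learning for a sufficiently small constant error and a constant noise rate.

| Polymorphisms | No noise | Statistical queries | Random classification noise |
|---|---|---|---|
| near-unanimity | polynomial | polynomial | polynomial |
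| edge, but no near-unanimity | polynomial [22] | $2^{\Theta(m)}$ | $2^{O(m/\log m)}$, and at least as hard as noisy linear equations in $\Omega(m)$ unknowns |
| no edge | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |

Section 2 contains the definitions and the algebraic results that we use, and Sect. 3 states the classification. Section 4 treats the first row, which is a direct combination of [14] and [24].

In Sect. 5 we give the main algorithm. Blum, Kalai, and Wasserman [7] learned noisy parities in time $2^{O(m/\log m)}$ by adding examples that agree on a block of coordinates. Kalai, Mansour, and Verbin [23] obtained this bound for agnostic learning of parities under arbitrary distributions. We borrow their block-by-block pairing. In our setting, however, there is no addition, and the label of a derived tuple is not determined by the labels it was derived from. We know only that positive examples generate positive examples. The main step is to show that a derivation found *without looking at labels* consists entirely of positive examples with a probability large enough to detect.

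In Sect. 6 we prove the lower bounds. They rest on Barto's theorems [3, 4] and on a gadget that simulates a switch. The gadget is related to the pentagon constructions of [9, 13], which simulate formulas with polynomial overhead. Ours has linear overhead, as is needed to match the upper bounds. The sample bound in the last row of the table concerns clauses of unrestricted length and is essentially known [5]. The statistical query bounds hold already for clauses of length $O(m)$.

Section 7 contains remarks and open problems. Appendix A derives one algebraic fact from the literature.

## 2 Preliminaries

### 2.1 Nonrecursive Horn Clauses

The *background knowledge* $\mathcal B$ is a finite set of ground atoms over a set $A$ of $n$ constants. We consider clauses

$$P(t_1,\dots,t_m)\longleftarrow L_1,\dots,L_s\ ,$$

where the $L_i$ are atoms of background predicates and all terms are variables or constants. The clause represents the *concept* consisting of those $x\in A^m$ for which $P(x)$ follows from the clause and $\mathcal B$. Let $\mathcal C_{\mathcal B,m}$ consist of these concepts and the empty concept.

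A relation is *definable* if it belongs to $\mathcal C_{\mathcal B,m}$ for some $m$. Every formula built from background atoms and equalities by conjunction and existential quantification gives a definable relation, since equalities can be removed by substitution. A fixed definable relation may be used as a new predicate, at the cost of a constant factor in length.

Unless stated otherwise, $\mathcal B$ is fixed, $m$ grows, and implicit constants may depend on $\mathcal B$.

### 2.2 Polymorphisms

Operations on $A$ are applied to tuples coordinatewise. A *polymorphism* of $\mathcal B$ is an operation $f$ under which every background relation is closed. Since clauses may contain constants, we also require $f(x,\dots,x)=x$. Identities below are required for all values of the variables.

A *near-unanimity* operation has arity $k\ge3$ and returns $x$ whenever at least $k-1$ of its arguments equal $x$.

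A *$k$-edge* operation, for $k\ge 2$, has arity $k+1$ and satisfies

$$e(y,y,x,x,\dots,x)=x\ ,\tag{1}$$

$$e(y,x,y,x,\dots,x)=x\ ,\tag{2}$$

$$e(x,x,x,\dots,y,\dots,x)=x\quad\text{with a single } y \text{ in any of the positions } 4,\dots,k+1\ .\tag{3}$$

Adding a dummy first argument turns a near-unanimity operation into an edge operation.

*Day polymorphisms* are 4-ary polymorphisms $d_0,\dots,d_l$, where $d_0$ is the first projection, $d_l$ is the fourth projection, and

- $d_i(x,y,y,x)=x$ for all $i$;
- $d_i(x,x,y,y)=d_{i+1}(x,x,y,y)$ for even $i<l$;
- $d_i(x,y,y,z)=d_{i+1}(x,y,y,z)$ for odd $i<l$.

We use the following known results.

**Proposition 1.**

(a) (Geiger [17]) *A relation is definable if and only if it is closed under all polymorphisms of $\mathcal B$.*

(b) (Baker and Pixley [2]) *For $k\geq 3$, $\mathcal B$ has a $k$-ary near-unanimity polymorphism if and only if every definable relation $C$ has the following property: a tuple belongs to $C$ whenever each of its restrictions to at most $k-1$ positions extends to a member of $C$.*

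(c) (Barto [4], with [5, 15]) *If $\mathcal B$ has Day polymorphisms, then it has an edge polymorphism.*

(d) *If $\mathcal B$ has Day polymorphisms but no near-unanimity polymorphism, then there are a set $U\subseteq A$, a nontrivial abelian group $G$, and a surjection $\varphi:U\to G$ such that the relation*
$$\mathrm{Sum}=\{(x,y,z)\in U^3:\varphi(x)+\varphi(y)=\varphi(z)\}$$
*is definable.*

Part (d) combines results of [3, 19, 20, 25]; see Appendix A.

### 2.3 Learning with Noise and with Statistical Queries

We identify a concept with its $\{0,1\}$-valued characteristic function. Instances $x$ are drawn independently from an unknown distribution $D$ on $A^m$. With *random classification noise*, the label $C(x)$ is flipped independently with an unknown probability $\eta\le\eta_b<1/2$.

The learner is given $\epsilon$, $\delta$, and $\eta_b$. With probability at least $1-\delta$ it must output a hypothesis $H$ with $D(H\triangle C)\le\epsilon$. A time bound applies both to finding $H$ and to evaluating it on an instance. Learning is *polynomial* if the bound is polynomial in $m$, the length of the target clause, $1/\epsilon$, $1/\delta$, and $1/(1-2\eta_b)$. Our upper bounds do not depend on the length of the clause. Our lower bounds allow arbitrary hypotheses.

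A *statistical query* is a function $\chi:A^m\times\{0,1\}\to\{0,1\}$ together with a *tolerance* $\tau$. The answer may be any number within $\tau$ of $\mathrm E_D[\chi(x,C(x))]$. A polynomial statistical query algorithm has polynomial running time, query evaluation time, and inverse tolerance. Kearns [24] showed that any such algorithm yields a polynomial algorithm for random classification noise with the same kind of hypothesis.

For a prime $p$ and a rational $0<\nu<1/2$, the problem $\mathrm{LPN}(p,\nu)$ of *noisy linear equations* is to find an unknown $w\in\mathbb F_p^\ell$, with probability at least $1/2$, from independent samples $(u,\,w\cdot u+\xi)$. Here $u$ is uniform. The error $\xi$ is independent of $u$, is $0$ with probability $1-\nu$, and is otherwise a uniform nonzero element. For fixed $p$ and $\nu$, the best running time known to us is $2^{O(\ell/\log \ell)}$, by the method of [7].

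## 3 The Classification

**Theorem 2.** *For every finite background knowledge $\mathcal B$, exactly one of the following holds.*

I. *$\mathcal B$ has a near-unanimity polymorphism. Then $\mathcal C_{\mathcal B,m}$ is polynomially learnable from statistical queries and with random classification noise, with Horn clauses as hypotheses.*

II. *$\mathcal B$ has an edge polymorphism but no near-unanimity polymorphism. Then, for every constant $0<\gamma<1$, $\mathcal C_{\mathcal B,m}$ is learnable with random classification noise in time $2^{O(m/\log m)}\,\mathrm{poly}(\log(1/\delta))$ whenever $\epsilon(1-2\eta_b)\ge2^{-m^\gamma}$.*

III. *$\mathcal B$ has no edge polymorphism. Then learning $\mathcal C_{\mathcal B,m}$ with small constant $\epsilon$ and $\delta$ requires $2^{\Omega(m)}$ examples, even without noise.*

*In Cases II and III there is a prime $p\le n$ such that the following hold for $\epsilon=1/(8p)$, even if the target has $O(m)$ literals and the distribution is known.*

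(i) *A statistical query learner making $Q\geq 1$ queries of tolerance at least $\tau$ has $Q/\tau^2\geq 2^{\Omega(m)}$.*

(ii) *A learner for noise bound $\eta_b=\nu$ and $\delta=1/4$ that runs in time $t(m)$ yields an algorithm for $\mathrm{LPN}(p,\nu)$ that runs in time $t(O(\ell))\,\mathrm{poly}(\ell)$.*

The proof occupies Sects. 4–6. All three cases occur.

- Forests belong to Case I. By the normal form in [21, Sect. 6], each concept is a conjunction of conditions on at most two head variables, so Proposition 1(b) applies.
- Let $G$ be any nontrivial finite group, and let the background relations be the cosets of subgroups of $G^3$. This belongs to Case II. The operation $e(x,y,z)=yx^{-1}z$ is a 2-edge polymorphism. The equations $x_1+\dots+x_k=0$ over a nontrivial cyclic subgroup are definable, and they rule out near-unanimity by Proposition 1(b).
- The Boolean relation $z=x\wedge y$ belongs to Case III. Its polymorphisms are conjunctions of variables, and none of these is an edge operation.

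The theorem shows that the method of [21] is complete for fixed background knowledge.

**Corollary 3.** *The following are equivalent.*

1. *$\mathcal B$ has a near-unanimity polymorphism.*
2. *For each $m$ there is a set of polynomially many predicates on $A^m$ such that every concept in $\mathcal C_{\mathcal B,m}$ is a conjunction of some of them.*
3. *$\mathcal C_{\mathcal B,m}$ is polynomially learnable from statistical queries.*

*If $\mathrm{LPN}(p,1/4)$ has no polynomial-time algorithm for any prime $p\le n$, these conditions are also equivalent to polynomial learnability with random classification noise.*

*Proof.* Section 4 shows that 1 implies 2 and 3, and that 2 gives a learner with polynomially many queries of inverse polynomial tolerance. The remaining implications follow from (i) and (ii). □

## 4 Near-Unanimity Background Knowledge

We first recall the standard algorithm for a target $C$ that is a conjunction of some of $L$ given predicates [1, 24]. For each predicate, estimate the probability that an example is positive and violates it, with tolerance $\epsilon/(2L)$. Keep the predicate if the answer is at most $\epsilon/(2L)$. All predicates of the target are kept, and each kept predicate excludes positive examples of weight at most $\epsilon/L$. Thus the conjunction of the kept predicates has error at most $\epsilon$.

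Suppose that $\mathcal B$ has a $k$-ary near-unanimity polymorphism. Take as predicates all definable relations of arity at most $k-1$, applied to all choices of head variables. There are $O(m^{k-1})$ of them, and each can be evaluated by table lookup. Projections of definable relations are definable, so by Proposition 1(b) every concept is a conjunction of these predicates. Expanding their definitions, with distinct new variables, turns the hypothesis into a Horn clause (or the empty concept). Together with Kearns's theorem, this proves Case I.

For arbitrary $\mathcal B$ one may use the $n^m$ predicates $x\ne a$, for $a\in A^m$. This gives the upper bounds $2^{O(m)}$ in the table.

## 5 Edge Background Knowledge

In this section $e$ is a given $k$-edge operation on $A$. The only property of the target $C\subseteq A^m$ that we use is that it is closed under $e$. For a set $S$ of tuples, let $\langle S\rangle$ be its closure under $e$. Thus $S\subseteq C$ implies $\langle S\rangle\subseteq C$.

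Choose an integer $b$ with $k-1\le b\le m$. Divide the argument positions into $b$ *blocks* of size at most $\lceil m/b\rceil$, and write $x[i]$ for the restriction of $x$ to block $i$. Throughout, $J$ ranges over the $(k-1)$-element sets of blocks. Put

$$q=n^{\lceil m/b\rceil},\qquad h=\binom b{k-1},\qquad r=(h+1)2^b,$$

$$\sigma=\frac{\epsilon}{16h},\qquad N=\lceil q^k\sigma^{-r}\rceil,\qquad \mu=\bigl(\sigma(1-2\eta_b)\bigr)^r\ .$$

**Theorem 4.** *The subsets of $A^m$ that are closed under $e$ are learnable with random classification noise, under every distribution, in time bounded by a fixed polynomial in $q^k$, $1/\mu$, $m$, and $\log(1/\delta)$.*

To obtain Case II, take $b=\lfloor\frac{1-\gamma}{2}\log_2m\rfloor$ for large $m$. Then $q^k=2^{O(m/\log m)}$, and

$$\log(1/\mu)\le m^{(1+\gamma)/2}(\log m)^{O(1)}=o(m/\log m)\ .$$

*Proof.* To classify an instance $x$, we look for a set $S$ of fewer than $r$ training examples with $x\in\langle S\rangle$. If $x$ is negative, then $S$ cannot consist of positive examples only. We will show that for most positive $x$ it does so with probability at least $4\sigma^r$, and that noisy labels reveal the difference.

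The derivation of $x$ is built one block at a time. The following lemma is a version of the generation lemmas in [5, 11]. We include a direct proof.

**Lemma 5.** *Let $1\le i\le b$, and let $x,z,x',z'$ and $(w_J)_J$ be tuples such that*

- *$z$ agrees with $x$, and $z'$ agrees with $x'$, on blocks $1,\dots,i-1$;*
- *$x'[i]=x[i]$ and $z'[i]=z[i]$;*
- *each $w_J$ agrees with $x$ on the blocks in $J$.*

*From $z,x',z'$ and the $w_J$, at most $3\cdot2^b$ applications of $e$ produce a tuple that agrees with $x$ on blocks $1,\dots,i$.*

*Proof of lemma.* For each $I\subseteq\{1,\dots,i-1\}$, in order of size, we construct a tuple $v_I$ that agrees with $x$ on $I\cup\{i\}$. If $|I|\le k-2$, take $w_J$ for some $J\supseteq I\cup\{i\}$.

Otherwise choose distinct $j_0,\dots,j_{k-2}\in I$ and write $v_t=v_{I\setminus\{j_t\}}$. Define

$$
\begin{aligned}
s&=e(x',z',v_0,v_0,\dots,v_0)\ ,\\
s'&=e(v_0,z,v_0,v_1,\dots,v_{k-2})\ ,\\
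v_I&=e(s,v_0,s',v_1,\dots,v_{k-2})\ .
\end{aligned}
$$

On the blocks in $I$ we have $x'=z'$, so $s=v_0$ there by (1). On these blocks we also have $s'=x$. This follows from (2) on block $j_0$, from (3) on block $j_t$ for $t\ge1$, and from $e(x,\dots,x)=x$ on the others. On block $i$, both $s$ and $s'$ equal $e(x,z,x,\dots,x)$.

Now consider $v_I$. On block $j_0$ it equals $e(v_0,v_0,x,\dots,x)=x$, by (1). On block $i$ it equals $e(s,x,s,x,\dots,x)=x$, by (2). On block $j_t$ with $t\ge1$, only the argument $v_t$ can differ from $x$, so (3) applies. On the remaining blocks of $I$ all arguments equal $x$. The required tuple is $v_{\{1,\dots,i-1\}}$. □

The next procedure receives tuples $x_1,\dots,x_N$ and, for each $J$, a separate list of $N$ tuples called *pool $J$*. Input tuples are distinguished by their positions in the input, even if their values coincide. The procedure maintains *records* $(x,z,(w_J)_J,S)$, where $x$ is the *owner* of the record and $S$ is a set of input tuples.

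**Procedure DERIVE.**

1. For each $t\le N$ and each $J$, find the first member $w_J$ of pool $J$ that agrees with $x_t$ on $J$. If all $h$ searches succeed, create a record with owner $x_t$. Its set $S$ consists of these $w_J$, and its $z$ is the first of them.
2. For $i=1,\dots,b$, perform the following round.
   - Group the records by the value of $(x[i],z[i])$. Order each group uniformly at random, and pair its first record with its second, its third with its fourth, and so on.
   - For each pair $(x,z,(w_J),S)$, $(x',z',(w'_J),S')$, update the first record: replace $z$ by the tuple from Lemma 5, and replace $S$ by $S\cup S'\cup\{x'\}$.
   - Discard the second record of each pair and all unpaired records.
3. If the record owned by $x_1$ remains, return its set $S$. Otherwise fail.

By induction, each record remaining after round $i$ has the following properties. The tuples $z$ and $w_J$ lie in $\langle S\rangle$. The tuple $z$ agrees with $x$ on the first $i$ blocks. Also $|S|+1\le(h+1)2^i$. Finally, $S$ contains no owner of a remaining record, because an owner first enters such a set when its own record is discarded. Hence a returned set satisfies

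$$x_1\in\langle S\rangle,\qquad |S|<r,\qquad S\text{ does not use the input }x_1\ .\tag{4}$$

The procedure does not know which tuples are positive. The next lemma shows that it nevertheless stays inside *any* set of large weight with noticeable probability.

**Lemma 6.** *Let $T\subseteq A^m$ satisfy $D(T)\ge\epsilon/2$. If all inputs of DERIVE are drawn independently from $D$, then with probability at least $4\sigma^r$ it returns a set $S$ with $S\cup\{x_1\}\subseteq T$.*

*Proof of lemma.* Call a record *good* if its owner and all members of its set $S$ lie in $T$. Let $G_i$ be the number of good records after round $i$, where round $0$ is Step 1. Put $g_i=\mathrm E[G_i]/N$. We show by induction that

$$g_i\ge4\sigma^{(h+1)2^i}\qquad(0\le i\le b)\ .\tag{5}$$

Let $K_J(x)$ be the set of tuples that agree with $x$ on $J$. For fixed $J$, these sets partition $A^m$ into at most $q^{k-1}$ classes. Call $x\in T$ *typical* if, for every $J$,

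$$D(K_J(x))\ge 2\sigma/q^{k-1}\qquad\text{and}\qquad D(T\cap K_J(x))\ge2\sigma\, D(K_J(x))\ .$$

Each of these $2h$ conditions fails on a subset of $T$ of weight at most $2\sigma$. Since $D(T)\ge8h\sigma$, the typical tuples have weight at least $4h\sigma\ge4\sigma$.

Fix a typical $x$. Pool $J$ meets $K_J(x)$ with probability at least $1-\exp(-2\sigma N/q^{k-1})\ge1/2$. Given that it does, its first member in $K_J(x)$ is distributed as $D$ conditioned on $K_J(x)$. That member lies in $T$ with probability at least $2\sigma$. The pools are independent, so $g_0\ge4\sigma\cdot\sigma^h$. This is (5) for $i=0$.

Now condition on everything before round $i$. A pair of good records produces a good record. If a group has $a\ge2$ records, of which $c$ are good, the expected number of such pairs in it is

$$\Bigl\lfloor\frac a2\Bigr\rfloor\frac{c(c-1)}{a(a-1)}\ \ge\ \frac{c(c-1)}{2a}\ \ge\ \frac{c^2}{2a}-\frac12\ .$$

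The last expression is also a valid lower bound when $a=1$. There are at most $q^2$ groups and at most $N$ records. By the Cauchy–Schwarz inequality, the conditional expectation of $G_i$ is at least $G_{i-1}^2/(2N)-q^2/2$. Taking expectations and using $\mathrm E[G_{i-1}^2]\ge \mathrm E[G_{i-1}]^2$, we get

$$g_i\ \ge\ \frac{g_{i-1}^2}{2}-\frac{q^2}{2N}\ \ge\ 8\sigma^{(h+1)2^i}-\frac{\sigma^r}{2}\ \ge\ 4\sigma^{(h+1)2^i}\ .$$

This proves (5). Steps 1 and 2 treat $x_1,\dots,x_N$ symmetrically, so the probability that the record of $x_1$ remains and is good equals $g_b\ge4\sigma^r$. □

For $x\in A^m$, let $F(x)$ be the probability that DERIVE returns a set $S\subseteq C$ when $x_1=x$ and all other inputs are drawn from $D$. By (4),

$$F(x)=0\quad\text{for every }x\notin C\ .\tag{6}$$

Let $T=\{x\in C:F(x)<4\sigma^r\}$. If $D(T)\ge\epsilon/2$, then Lemma 6 gives

$$4\sigma^r\le\sum_{x\in T}D(x)F(x)<4\sigma^r\ ,$$

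which is impossible. Therefore

$$D(T)<\epsilon/2\ .\tag{7}$$

We now bring in the labels. A *batch* consists of noisy examples for all inputs of DERIVE other than $x_1$, together with $b$ random permutations of $\{1,\dots,N\}$ that determine the orders in Step 2. Given a batch, an instance $x$, and a number $\eta'\in[0,\eta_b]$, run DERIVE with $x_1=x$. Define the *score*

$$Y_{\eta'}(x)=\prod_{j\in S}(y_j-\eta')\ ,$$

where $y_j\in\{0,1\}$ is the noisy label of example $j$. If the procedure fails, the score is $0$. Scores lie in $[-1,1]$.

**Algorithm EDGE.**

1. Draw and store $M=\lceil2\mu^{-2}\ln(4n^m/\delta)\rceil$ independent batches.
2. Let $\Gamma$ be the set of multiples of $\mu/r$ in $[0,\eta_b]$. For each $\eta'\in\Gamma$, let $H_{\eta'}$ accept $x$ if the average of $Y_{\eta'}(x)$ over the batches is at least $2\mu$.
3. Draw $\lceil8\epsilon^{-2}(1-2\eta_b)^{-2}\ln(4|\Gamma|/\delta)\rceil$ new noisy examples. Output a hypothesis $H_{\eta'}$ that disagrees with the fewest of them.

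Condition on the instances and permutations of a batch. This determines $S$. The labels are still independent, and $\mathrm E[y_j-\eta]$ equals $1-2\eta$ for a positive instance and $0$ for a negative one. So the conditional expectation of $Y_\eta(x)$ is $(1-2\eta)^{|S|}$ if a set $S\subseteq C$ is returned, and $0$ otherwise. By (4), (6), and the definition of $T$,

$$\mathrm E[Y_\eta(x)]=0\ \text{ for }x\notin C,\qquad \mathrm E[Y_\eta(x)]\ge4\mu\ \text{ for }x\in C\setminus T\ .$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the average of $Y_\eta(x)$ differs from its expectation by less than $\mu$, simultaneously for all $x\in A^m$.

Some $\eta'\in\Gamma$ is within $\mu/r$ of $\eta$. A score has fewer than $r$ factors, each in $[-1,1]$, so replacing $\eta$ by $\eta'$ changes it by at most $\mu$. For this $\eta'$ we obtain

$$C\setminus T\subseteq H_{\eta'}\subseteq C\ .$$

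By (7), $H_{\eta'}$ has error less than $\epsilon/2$.

A hypothesis $H$ disagrees with a noisy label with probability $\eta+(1-2\eta)D(H\triangle C)$. With probability at least $1-\delta/2$, Step 3 estimates this quantity to within $\epsilon(1-2\eta_b)/4$ for every candidate. The selected hypothesis then has error at most $\epsilon$.

Finally, $h,2^b\le r\le1/\mu$ and $N\le q^k/\mu+1$. One run of DERIVE takes time polynomial in these quantities and $m$, and evaluating a hypothesis takes $M$ runs. This gives the stated time bound. □

## 6 Background Knowledge without Near-Unanimity

### 6.1 Expressing Linear Equations

**Theorem 7.** *Suppose that $\mathcal B$ has no near-unanimity polymorphism. Then there are a prime $p\le n$ and a constant $c$ with the following property. For all $\ell\ge1$ and $m\ge c\ell$ there are an efficiently computable map $\iota:\mathbb F_p^\ell\times\mathbb F_p\to A^m$ and concepts $C_w\in\mathcal C_{\mathcal B,m}$, for $w\in\mathbb F_p^\ell$, such that*

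$$\iota(u,t)\in C_w\iff w\cdot u=t\ .$$

*Each $C_w$ is represented by a clause with at most $c\ell$ literals.*

*Proof.* Unused arguments can be ignored, so it suffices to use $O(\ell)$ arguments. Note that $n\ge2$.

Suppose first that $\mathcal B$ has Day polymorphisms, and apply Proposition 1(d). Choose $g\in G$ of prime order $p$, and represent each $j\in\mathbb F_p$ by a fixed element of $\varphi^{-1}(jg)$. This defines $\iota$ coordinatewise.

The clause for $C_w$ starts with the constant representing $0$. For each $i$, it adds the $i$th argument $w_i$ times, using Sum and a new variable for each partial sum. A final Sum literal adds $0$ and has the last argument as its result. There are at most $p\ell+1$ such literals, and they can be satisfied exactly when $w\cdot u=t$.

For the other case we use *switching networks*. A switching network is an undirected graph with distinct source and sink, whose edges are labeled by conditions $u_i=j$ on an input $u\in\{0,1\}^\ell$. An edge is *closed* if its condition holds. The network *conducts* if a path of closed edges joins the source to the sink.

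**Lemma 8.** *Suppose that $\mathcal B$ has no Day polymorphisms. There is an efficiently computable injection $\iota:\{0,1\}^\ell\to A^{2n^4\ell}$ such that, for every switching network with $s$ edges, some clause with $O(s)$ literals accepts $\iota(u)$ exactly when the network does not conduct on $u$.*

*Proof of lemma.* Let $\mathcal F$ be the set of 4-ary polymorphisms, each written as its table of $n^4$ values. It contains the projections $\pi_1,\dots,\pi_4$. Being a polymorphism is a conjunction of background atoms and equalities on the entries of the table, so $\mathcal F$ is definable. So are the following equivalence relations on $\mathcal F$, where each equation is required for all values of its variables:

$$
\begin{aligned}
f\equiv_1 f'&\iff f(x,y,y,x)=f'(x,y,y,x)\ ,\\
f\equiv_2 f'&\iff f(x,x,y,y)=f'(x,x,y,y)\ ,\\
f\equiv_3 f'&\iff f(x,y,y,z)=f'(x,y,y,z)\ .
\end{aligned}
$$

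Let $\approx$ be the least equivalence relation containing both $\equiv_3$ and the intersection of $\equiv_1$ with $\equiv_2$. As $\mathcal F$ is finite, $\approx$ is a finite composition of these two relations, and is therefore definable. Since $\equiv_3$ implies $\equiv_1$, the relation $\approx$ also implies $\equiv_1$.

If $\pi_1\approx\pi_4$, an alternating chain from $\pi_1$ to $\pi_4$ would be a sequence of Day polymorphisms. Hence $\pi_1\not\approx\pi_4$. On the other hand, directly from the definitions,

$$\pi_1\equiv_1\pi_4,\qquad \pi_1\equiv_2\pi_2,\qquad \pi_4\equiv_2\pi_3,\qquad \pi_2\approx\pi_3\ .$$

Define

$$\mathrm{Switch}(c,v,v')\iff\exists f,f'\ \bigl(f\equiv_1c\ \wedge\ f\approx f'\ \wedge\ f\equiv_2v\ \wedge\ f'\equiv_2v'\bigr)\ .$$

Any witnesses also satisfy $f'\equiv_1c$, so this relation is symmetric in $v$ and $v'$. It has three further properties.

(S1) *$\mathrm{Switch}(\pi_2,v,v')$ holds for all $v,v'\in\{\pi_1,\pi_4\}$.* Use the witness $\pi_2$ for an endpoint $\pi_1$, and the witness $\pi_3$ for an endpoint $\pi_4$.

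(S2) *$\mathrm{Switch}(\pi_1,v,v)$ holds for $v\in\{\pi_1,\pi_4\}$.* Use $f=f'=v$.

(S3) *There is no sequence $\pi_1=v_0,v_1,\dots,v_l=\pi_4$ with $\mathrm{Switch}(\pi_1,v_{i-1},v_i)$ for all $i$.* Suppose there is one, and let $f_i,f_i'$ witness step $i$. All these witnesses are $\equiv_1$-equivalent to $\pi_1$ and to $\pi_4$. Moreover,
$$\pi_1\equiv_2f_1,\qquad f_i'\equiv_2v_i\equiv_2f_{i+1},\qquad f_l'\equiv_2\pi_4\ .$$
It follows that $\pi_1\approx f_1\approx f_1'\approx f_2\approx\dots\approx f_l'\approx\pi_4$, a contradiction.

The head of the clause has a group $c_{i,j}$ of $n^4$ variables for each condition $u_i=j$. In $\iota(u)$ this group has value $\pi_1$ if the condition holds, and $\pi_2$ if it does not. Every node of the network gets a group of $n^4$ new variables, except that the source gets the constants $\pi_1$ and the sink gets the constants $\pi_4$. An edge between $v$ and $v'$ with label $u_i=j$ contributes $\mathrm{Switch}(c_{i,j},v,v')$ to the body.

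If the network conducts, the body cannot be satisfied, by (S3). If it does not conduct, assign $\pi_1$ to the nodes reachable from the source along closed edges, and $\pi_4$ to all other nodes. Closed edges are then satisfied by (S2), and the other edges by (S1). □

To finish the proof of the theorem, take $p=2$, and put $u_{\ell+1}=t$ and $w_{\ell+1}=1$. Consider the network with nodes $(i,a)$, for $0\le i\le\ell+1$ and $a\in\mathbb F_2$. For $i\geq 1$ and $a,j\in\mathbb F_2$, join $(i-1,a)$ to $(i,a+w_ij)$ by an edge labeled $u_i=j$. The source is $(0,0)$ and the sink is $(\ell+1,1)$.

On every input the closed edges form two disjoint paths, and the path from the source ends at $(\ell+1,\,w\cdot u+t)$. So the network fails to conduct exactly when $w\cdot u=t$. It has $4(\ell+1)$ edges, and Lemma 8 gives the clause. □

Lemma 8 also proves Case III. If $\mathcal B$ has no edge polymorphism, then by Proposition 1(c) it has no Day polymorphisms. Every Boolean function is computed by a network of parallel paths. Thus $\mathcal C_{\mathcal B,m}$ shatters a set of $2^{\lfloor m/(2n^4)\rfloor}$ instances. For sufficiently small constant $\epsilon$ and $\delta$, the number of examples required is at least proportional to the size of a shattered set [8].

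### 6.2 Statistical Queries

We prove (i) by the usual orthogonality argument [6, 24]. Apply Theorem 7 with $\ell=\lfloor m/c\rfloor$, and let $D$ be the distribution of $\iota(u,t)$ for uniform $(u,t)$. Inner products are taken with respect to $D$.

Put $f_w=C_w-1/p$. For $w\ne w'$, the linear forms $t-w\cdot u$ and $t-w'\cdot u$ are linearly independent. Hence the $f_w$ are pairwise orthogonal, and $\|f_w\|^2=\frac1p(1-\frac1p)\le\frac14$. By Bessel's inequality, every function $g$ with values in $[-1,1]$ satisfies

$$\sum_w\langle g,f_w\rangle^2\le\frac14\ .\tag{8}$$

For a query $\chi$, let $g(x)=\chi(x,1)-\chi(x,0)$. Then

$$\mathrm E[\chi(x,C_w(x))]=\mathrm E[\chi(x,0)]+\frac1p\,\mathrm E[g]+\langle g,f_w\rangle\ .$$

Answer each query with the sum of the first two terms, which does not depend on $w$. By (8), such an answer is invalid for at most $1/(4\tau^2)$ targets.

If the resulting hypothesis $H$ has error at most $1/(8p)$ for $C_w$, then

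$$\langle H,f_w\rangle\ge\frac1p\Bigl(1-\frac1p\Bigr)-\frac1{8p}>\frac1{4p}\ .$$

By (8), this holds for at most $4p^2$ targets. These counts apply to every fixed choice of the learner's random bits. A learner that succeeds on each target with probability at least $1/2$ must therefore satisfy

$$\frac Q{4\tau^2}+4p^2\ge\frac{p^\ell}2\ .$$

This proves (i).

### 6.3 Random Classification Noise

We prove (ii) using the same concepts and distribution. Given a sample $(u,v)$ of $\mathrm{LPN}(p,\nu)$, choose $t\in\mathbb F_p$ uniformly. Give $\iota(u,t)$ the label $1$ if $t=v$, and the label $0$ otherwise.

Conditioned on $(u,t)$, this label differs from $C_w(\iota(u,t))$ with probability $\nu$ for a positive instance, and with probability $\nu'=\nu/(p-1)$ for a negative instance. To make these rates equal, change each label $0$ to $1$ with probability

$$\kappa=\frac{\nu-\nu'}{1+\nu-\nu'}\ .$$

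Both rates become $\nu(1-\kappa)=\nu'+(1-\nu')\kappa\le\nu$. We have thus simulated examples of $C_w$ with random classification noise.

With probability at least $3/4$, the learner returns a hypothesis $H$ of error at most $1/(8p)$. Let $\lambda(u)$ be the unique $t$ with $\iota(u,t)\in H$, or $0$ if there is no unique such $t$. If $\lambda(u)\ne w\cdot u$, then $H$ errs on at least one of the $p$ instances $\iota(u,t)$. So this happens for at most a $1/8$ fraction of all $u$.

Let $\mathbf 1_i$ be the $i$th unit vector. For uniform $u$, the difference $\lambda(u+\mathbf 1_i)-\lambda(u)$ equals $w_i$ with probability at least $3/4$. Taking the majority of $O(\log\ell)$ trials for each $i$ recovers $w$ with probability at least $3/4$. This proves (ii), and completes the proof of Theorem 2. □

## 7 Remarks

### 7.1 Scope of the Results

The only complexity assumption in the paper is the one at the end of Corollary 3. In particular, *every* background knowledge in Case II gives an unconditional superpolynomial gap between learning from statistical queries and learning with random classification noise. The gap found for parities in [7] is thus shared by all Horn clause classes that have an edge polymorphism and do not reduce to conjunctions.

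The lower bounds concern fixed $\mathcal B$, but the algorithms also apply when $n$ grows. Theorem 4 holds as stated if $e$ is supplied. For a $k$-ary near-unanimity polymorphism, one may use the predicates that each forbid one assignment to at most $k-1$ head variables. For constant $k$ this is polynomial in $m$ and $n$, and the polymorphism need not be known. The hypothesis is then not necessarily a Horn clause, whereas for forests the algorithm of [21] always produces one.

Algorithm EDGE does not output a Horn clause either. It can, however, be used to remove the noise from a sample. If its error is at most $\delta/s$, then it labels $s$ new instances without any mistake with probability at least $1-\delta$. For polynomial $s$ and constant $\delta$ and $\eta_b$, this still takes time $2^{O(m/\log m)}$. Least general generalization, or any other noise-free method, can then be applied.

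### 7.2 Further Research

Algorithm EDGE relies on the noise rate being the same for all instances. We do not know whether subexponential learning in Case II remains possible with malicious classification noise, or with arbitrary labels.

Theorem 2(ii) reduces noisy linear equations to every problem in Case II. We have not proved a reduction in the other direction. It would also be interesting to extend Theorem 4 to programs with a constant number of clauses, whose concepts need not be closed under $e$.

## A Derivation of Proposition 1(d)

Let $\mathbf A$ be the algebra on $A$ whose operations are the polymorphisms of $\mathcal B$, and let $\mathcal V$ be the variety that it generates. The algebra is finite and idempotent. It is also finitely related, since its operations are exactly those that preserve the background relations and the $n$ singletons. We use the following published results.

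1. A variety is congruence modular if and only if it has Day terms [15].
2. A finite, finitely related algebra in a congruence distributive variety has a near-unanimity term [3].
3. A locally finite congruence modular variety omits type **1** of tame congruence theory. If it also omits type **2**, it is congruence distributive [20, Theorems 8.5 and 8.6].
4. If the variety generated by a finite idempotent algebra admits type **2**, then some quotient of a subalgebra of that algebra is a nontrivial simple algebra of type **1** or **2** [25, Proposition 3.1]. A finite simple algebra of either type is abelian [20].
5. An abelian algebra in a congruence modular variety carries an abelian group structure such that all its operations commute with $x-y+z$ [19].

Suppose that $\mathcal B$ has Day polymorphisms but no near-unanimity polymorphism. By 1 and 2, $\mathcal V$ is congruence modular but not congruence distributive. By 3, it admits type **2**. By 4 and 5, there are a subalgebra $U$ of $\mathbf A$ and a homomorphism $\varphi$ from $U$ onto a nontrivial algebra $G$ whose operations commute with $x-y+z$, for some abelian group structure on $G$.

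These operations are idempotent, so they send $(0,\dots,0)$ to $0$. They are therefore group homomorphisms, and they preserve the relation $x+y=z$ on $G$. Its preimage Sum under $\varphi$ is closed under every polymorphism of $\mathcal B$. By Proposition 1(a), Sum is definable. □
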